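# Deterministic Multiclass Calibration: Optimal Rates via Smoothing and Steering

Claude

*Autonomous unpublished manuscript*

## Abstract

A deterministic forecaster cannot be calibrated against an adversary, but it can be *smoothly* calibrated (Kakade and Foster, 2008). With two classes, the optimal error after $T$ rounds is $\Theta(T^{-1/2})$, with or without randomization. With $K$ classes, the known deterministic forecasters need a number of rounds exponential in $K$, and no matching lower bound was known.

We determine the deterministic complexity in two regimes. For every fixed $K\ge4$, the optimal error is $\Theta(T^{-1/(K-1)})$. For large $K$ and $K^{-1/8}\le\varepsilon\le\varepsilon_0$, reaching error $\varepsilon$ takes $K^{\Theta(\log K/\varepsilon^2)}$ rounds. In particular, randomization helps both for fixed $K\ge 4$ and for fixed small $\varepsilon$. The quasi-polynomial forecaster comes from smoothing test functions with a multinomial kernel. The sharp exponent comes from a martingale of vector fields whose zero travels along a space-filling route. We also show that the optimal deterministic SmoothECE is $\Theta(T^{-1/(K+1)})$ for every fixed $K\ge3$.

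## 1 Introduction

Calibration asks that forecasts can be read as frequencies. For example, on the days when a forecaster announces 70% sun, 20% rain and 10% snow, the three outcomes should occur in about those proportions. Foster and Vohra (1998) showed that this is achievable on every outcome sequence. Their forecaster randomizes, and it must: an adversary who can compute the next forecast can make it miscalibrated (Oakes, 1985).

This adversary exploits the discontinuity of the Expected Calibration Error (ECE), which treats nearly equal forecasts as unrelated. Kakade and Foster (2008) showed that deterministic forecasting becomes possible when calibration is tested by Lipschitz functions. Their guarantee survives even if the forecast is published before the outcome is chosen, which matters when people react to it (Foster and Hart, 2018).

The binary case is now understood. A deterministic forecaster attains error $O(T^{-1/2})$ (Qiao and Zheng, 2024; Arunachaleswaran et al., 2025), and no randomized forecaster does better (Ji and Gu, 2026). For more classes, two questions remain. First, what is the optimal deterministic rate? Second, is exponential dependence on the number of classes necessary? The second question has gained interest since Peng (2025) and Fishelson et al. (2025a) obtained polynomial dependence using randomization. We answer both.

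**Smooth Calibration.** Let $\Delta\subset\mathbb R^K$ be the probability simplex, with vertices $e_1,\dots,e_K$. In round $t$, the forecaster chooses $p_t\in\Delta$ and then observes $y_t\in\{e_1,\dots,e_K\}$. The forecaster is *deterministic* if $p_t$ is a function of $y_1,\dots,y_{t-1}$. It may know the horizon $T$. Define

$$\mathcal W:=\{w:\Delta\to[-1,1]^K \;:\; \|w(p)-w(q)\|_\infty\le\|p-q\|_1\ \text{ for all } p,q\},$$

$$\mathrm{smCE}:=\sup_{w\in\mathcal W}\frac1T\sum_{t=1}^T\langle w(p_t),y_t-p_t\rangle .$$

This error is within absolute constants of the Wasserstein distance to perfect calibration (Claim 1). We study

$$V(K,T):=\inf_{\text{deterministic forecasters}}\ \max_{y_1,\dots,y_T}\ \mathrm{smCE}.$$

### 1.1 Overview of Method

We view a test function $w$ as a vector field, and define its *gain* at $p$ by

$$g_w(p):=\max_i w_i(p)-\langle w(p),p\rangle=\max_{q\in\Delta}\langle w(p),q-p\rangle .$$

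This is the most that an adversary who knows $p$ can add to the test in one round. Every continuous field has a point of zero gain, which we call an *equilibrium*. Each of our results depends on where approximate equilibria can lie.

**Smoothing.** We average $w$ over the empirical distribution of $m$ draws from $p$. This noise can move $p$ far in $\ell_1$, but the value of $w$ at the noisy point concentrates. An equilibrium of the smoothed field therefore gives an approximate equilibrium of $w$ with at most $m$ nonzero entries. So the forecaster needs only $K^m$ different forecasts.

**Steering.** For the lower bound at fixed $K$, we move the equilibrium through $T$ separate cells of width about $T^{-1/(K-1)}$. A forecaster that follows it cannot average away the noise in the outcomes. A forecaster that does not follow it pays the gain.

The difficulty is that a single test must account for all rounds. We arrange for the successive fields to form a martingale, so that the last one does this in expectation. Random rotations around the equilibrium give it a drift, although the field itself has none.

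**Hiding.** For the lower bound at large $K$, we put the equilibrium at the end of a path of random codewords. A zero-sum game forces approximate equilibria to spread over about $\log K/\varepsilon^2$ blocks of classes. This leaves room for $K^{\Omega(\log K/\varepsilon^2)}$ codewords, and the forecaster discovers at most one per round.

### 1.2 Summary of Our Contributions

1. **Fixed number of classes.** For $K\ge4$, we prove $V(K,T)=\Theta(T^{-1/(K-1)})$ (Theorem 3). The lower bound is the new part. For $K=3$, our bounds differ by a factor $\sqrt{\log T}$.
2. **Many classes.** Error $\varepsilon$ takes $K^{\Theta(\log K/\varepsilon^2)}$ rounds (Theorem 7). To our knowledge, this gives both the first subexponential deterministic forecaster and the first unconditional superpolynomial lower bound at constant error.
3. **The cost of determinism.** Randomization improves the exponent of $T$ for every $K\ge4$ (Proposition 6). The known polynomial-round forecasters cannot be derandomized, even for smooth calibration.
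4. **Kernel-smoothed ECE.** For $K\ge3$, the optimal deterministic SmoothECE is $\Theta(T^{-1/(K+1)})$ (Theorem 11).

**Organization.** Section 2 reviews earlier work. Sections 3 and 4 treat fixed and growing $K$, and Section 5 treats SmoothECE. The longer proofs are in the appendix.

## 2 Related Works

**Deterministic Calibration.** The forecasters of Kakade and Foster (2008) and Foster and Hart (2018) solve a fixed point problem in each round. Their analyses discretize the whole simplex, at a cost exponential in $K$. Our upper bounds for fixed $K$ use the defensive forecasting method of Vovk et al. (2005). We combine it with the Gaussian smoothing and Fourier estimate used for optimal matching by Bobkov and Ledoux (2021).

**Calibration Measures.** Błasiok et al. (2023) related binary smooth calibration to a distance from calibration. Błasiok and Nakkiran (2023) allowed labels to be transported at unit cost. They also introduced SmoothECE, whose definition and monotonicity argument we use in Section 5. Claim 1 is the multiclass form of these equivalences; see also Gopalan et al. (2026). Gopalan et al. (2024) study multiclass calibration from i.i.d. samples.

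**High-Dimensional Calibration.** Hazan and Kakade (2012) proved conditional computational hardness of weak calibration by a reduction from Nash equilibrium. Our lower bounds place no limit on computation. Peng (2025) and Fishelson et al. (2025a) give randomized forecasters with ECE at most $\varepsilon$ after $K^{\tilde O(1/\varepsilon^2)}$ rounds. Since ECE dominates smCE, these upper bounds carry over to smCE. Their lower bounds for ECE do not.

**Fixed Points and Equilibria.** Placing a fixed point at the end of a long tube is due to Hirsch, Papadimitriou and Vavasis (1989), and both of our lower bounds use this idea. In fixed dimension $d$, finding an approximate fixed point takes $\Theta(\varepsilon^{-(d-1)})$ queries (Chen and Deng, 2008). The martingale lets us prove the larger bound $\Omega(\varepsilon^{-d})$ for calibration.

Our sparsification is related to Althöfer (1994), Lipton et al. (2003) and Azrieli and Shmaya (2013). Forcing uniformity by a zero-sum game and encoding a path with a code are techniques from the hardness of approximate Nash equilibria (Babichenko et al., 2016; Rubinstein, 2016).

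## 3 A Fixed Number of Classes

Put $d=K-1$. We identify the affine hull of $\Delta$ isometrically with $\mathbb R^d$, with the uniform distribution at the origin. Write $|\cdot|$ for the Euclidean norm and $\mathrm{Lip}$ for the Euclidean Lipschitz constant. Then $\Delta$ lies in the unit ball, and contains the centered ball of radius $3r_0$ for some $r_0=r_0(K)>0$.

Vectors in $\mathbb R^d$ correspond to zero-sum vectors in $\mathbb R^K$. So a field $W:\mathbb R^d\to\mathbb R^d$ with $|W|\le1$ and $\mathrm{Lip}(W)\le1$ gives an element of $\mathcal W$.

Let $\phi_\sigma$ be the density of $\mathcal N(0,\sigma^2I_d)$. Write $P_\sigma W=\phi_\sigma*W$, with $P_0W=W$. In Sections 3 and 5 and their proofs, the constants in $\lesssim$ and $\asymp$ depend only on $K$.

### 3.1 Two basic facts

A distribution of $(p,y)$ is *perfectly calibrated* if $\mathbb E[y\mid p]=p$. Let $\mathrm{dCE}$ be the Wasserstein distance from the empirical distribution of $(p_t,y_t)$ to the set of such distributions, under the metric $\|p-p'\|_1+\mathbf 1[y\ne y']$.

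**Claim 1.** $\frac13\,\mathrm{smCE}\le\mathrm{dCE}\le\frac32\,\mathrm{smCE}$.

Our results for smCE therefore hold for dCE as well.

**Lemma 2** (Kakade and Foster, 2008; Vovk et al., 2005). *Every continuous $w:\Delta\to\mathbb R^K$ has an equilibrium. If $\Phi$ is a continuous map from $\Delta$ to a real Hilbert space, some deterministic forecaster guarantees*

$$\Big\|\sum_{t=1}^T\Phi(p_t)\otimes(y_t-p_t)\Big\|^2\le2T\sup_p\|\Phi(p)\|^2 .$$

Both facts are proved in Appendix A.1.

### 3.2 The optimal rate

**Theorem 3.** *For every fixed $K\ge4$, $V(K,T)\asymp T^{-1/(K-1)}$. For $K=3$, we have $T^{-1/2}\lesssim V(3,T)\lesssim(\log(2T)/T)^{1/2}$.*

The upper bound is proved in Appendix A.2. The lower bound rests on the following construction.

**Lemma 4 (Steering).** *Let $K\ge3$ and $N\ge1$, and let $\xi_1,\dots,\xi_{20N}$ be independent uniform signs. For $j=1,\dots,N$, there are nonrandom sets $Z_j\subset\{|p|\le r_0\}$, nonrandom functions $b_j:\mathbb R^d\to[0,1]$, and fields $W_j:\mathbb R^d\to\mathbb R^d$ determined by $\xi_1,\dots,\xi_{20j}$, such that:*

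1. *The $b_j$ have disjoint supports, $b_j=1$ on $Z_j$, and $\mathrm{Lip}(b_j)\lesssim N^{1/d}$.*
2. *For all signs, $|W_j|\lesssim1$ and $\mathrm{Lip}(W_j)\lesssim N^{1/d}$.*
3. *For all signs, $g_{W_j}(p)\gtrsim1$ on $\Delta\setminus Z_j$.*
4. *For every $p$, $\mathbb E[W_N(p)\mid\xi_1,\dots,\xi_{20j}]=W_j(p)$.*

(Proof in Appendix A.3.) The adversary spends about $T/N$ rounds on each $W_j$. A forecaster that stays in $Z_j$ accumulates noise of order $\sqrt{T/N}$ there, which leads to the next bound.

**Proposition 5.** *For each $K\ge3$ there is $c>0$ with the following property. Let $1\le N\le T$ and $0\le\sigma\le cN^{-1/d}$. For every deterministic forecaster, there are an outcome sequence and a field $W$, with $|W|\le1$ and $\mathrm{Lip}(W)\le N^{1/d}$, such that*

$$\frac1T\sum_t\langle P_\sigma W(p_t),y_t-p_t\rangle\gtrsim\sqrt{N/T}.$$

(Proof in Appendix A.4.) Take $N=T$ and $\sigma=0$. Then $T^{-1/d}W\in\mathcal W$, so $\mathrm{smCE}\gtrsim T^{-1/d}$. This proves the lower bounds in Theorem 3.

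### 3.3 Comparison with randomized forecasters

Unbiased rounding to a grid has only a second-order cost, as exploited by Fishelson et al. (2025b). For comparison, we record what this standard device gives here.

**Proposition 6.** *For fixed $K\ge4$, some randomized forecaster has $\mathbb E\,\mathrm{smCE}\lesssim T^{-2/(K+1)}$ against every adversary that sees the past but not the current forecast.*

(Proof in Appendix A.5.) Since $2/(K+1)>1/(K-1)$ for $K\ge4$, randomization gives a polynomial improvement.

## 4 Many Classes

All constants in this section are absolute.

**Theorem 7.** *There are constants $C,c,\varepsilon_0,K_0>0$ such that:*

1. *If $K\ge2$, $0<\varepsilon\le1$ and $T\ge\exp(C\varepsilon^{-2}\log^2K)$, then $V(K,T)\le\varepsilon$.*
2. *If $K\ge K_0$, $K^{-1/8}\le\varepsilon\le\varepsilon_0$ and $T\le\exp(c\,\varepsilon^{-2}\log^2K)$, then $V(K,T)\ge\varepsilon$.*

### 4.1 A forecaster from multinomial smoothing

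Let $G_m\subset\Delta$ be the set of empirical distributions of $m$ labels, so $|G_m|\le K^m$.

**Lemma 8.** *Every $w\in\mathcal W$ has a point $p\in G_m$ with $g_w(p)\le2\sqrt{2\ln(2K)/m}$.*

*Proof.* For $q\in\Delta$, let $\hat q$ be the empirical distribution of $m$ independent draws from $q$. The smoothed field $\bar w(q):=\mathbb E\,w(\hat q)$ is a polynomial, so it has an equilibrium $q$. At this point,

$$g_w(\hat q)\le2\|w(\hat q)-\bar w(q)\|_\infty+\Big(\max_i\bar w_i(q)-\langle\bar w(q),\hat q\rangle\Big).$$

The bracket has mean $g_{\bar w}(q)=0$. Changing one draw changes $w_i(\hat q)$ by at most $2/m$. By the bounded differences inequality, $w_i(\hat q)-\bar w_i(q)$ is sub-Gaussian with variance proxy $1/m$. Hence $\mathbb E\|w(\hat q)-\bar w(q)\|_\infty\le\sqrt{2\ln(2K)/m}$, and some value of $\hat q$ satisfies the bound. ∎

*Proof of Theorem 7, part 1.* The restrictions of $\mathcal W$ to $G_m$ form a compact convex subset of $\mathbb R^{G_m\times[K]}$. It contains $0$ and has Euclidean radius at most $\sqrt{K^{m+1}}$. Start from $w_1=0$, and in round $t$:

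1. Predict a minimizer $p_t$ of $g_{w_t}$ over $G_m$.
2. Obtain $w_{t+1}$ by a projected gradient ascent step on $w\mapsto\langle w(p_t),y_t-p_t\rangle$, with step size $\sqrt{K^{m+1}/(2T)}$.

The gradients have norm at most $\sqrt2$, so the regret is at most $\sqrt{2K^{m+1}T}$ (Zinkevich, 2003). Since $\langle w_t(p_t),y_t-p_t\rangle\le g_{w_t}(p_t)$, Lemma 8 gives

$$\mathrm{smCE}\le2\sqrt{2\ln(2K)/m}+\sqrt{2K^{m+1}/T}.$$

For $m=\lceil32\ln(2K)/\varepsilon^2\rceil$ and $T\ge8K^{m+1}/\varepsilon^2$, this is at most $\varepsilon$. ∎

### 4.2 A matching lower bound

Let $K$ be large, and let $r$ be an integer with $1\le r\le K^{1/4}$. Set

$$\theta=\tfrac1{100},\qquad\ell=\lfloor\tfrac18\log_2K\rfloor,\qquad m=r\ell,\qquad Q=\lfloor\sqrt K\rfloor,\qquad\beta=\frac1{4\sqrt r}.$$

Arrange $mQ$ of the classes into $m$ *blocks* of $Q$ *symbols* each. Call the remaining classes *auditors*; there are at least $K/2$ of them. Write $\pi_b(p)$ for the mass of block $b$ under $p$.

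**Lemma 9 (Balancing).** *There is a $K\times K$ matrix $A$, with entries in $[-3,3]$, such that the field $w^0(p)=Ap$ has equal coordinates within each block and satisfies*

$$g_{w^0}(p)\le\theta^2\beta\quad\Longrightarrow\quad\sum_b|\pi_b(p)-1/m|\le3\theta .$$

(Proof in Appendix A.6.)

A *codeword* is a set containing one symbol from each block. Given codewords $S_0,\dots,S_n$ with $n\ge1$, define

$$a_j(p)=\sum_{i\in S_j}\min(p_i,1/m),\qquad\rho(p)=\max_{0\le j<n}\big(a_j(p)+a_{j+1}(p)\big).$$

Call $j$ *active* at $p$ if $a_j(p)>1/4$. When some index is active, in particular when $\rho>1/2$, define the position along the path by

$$x(p)=\frac{\sum_jj\,(a_j(p)-1/4)_+}{\sum_j(a_j(p)-1/4)_+}.$$

We use two continuous piecewise linear functions:

- $\lambda$ rises from $0$ at $0.90$ to $1$ at $0.93$, and is constant on either side.
- $\kappa$ rises from $-1$ at $0.93$ to $1$ at $0.96$, and is constant on either side.

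For $s\in[0,n]$, let $\gamma(s)$ be the probability vector on $\{0,\dots,n\}$ with entries $(1-|j-s|)_+$. For other $s$, first clip $s$ to $[0,n]$. Set

$$f(p)=(1-\lambda(\rho))\,\gamma(0)+\lambda(\rho)\,\gamma\big(x+\kappa(\rho)\big),$$

omitting the second term when $\lambda(\rho)=0$. Thus $f$ points forward on the path, backward near the path, and to the start elsewhere. Finally, define

$$v_i(p)=\max_{j:\,i\in S_j}f_j(p),\qquad w^{[n]}=w^0+\tfrac12\theta^2\beta\,v,$$

where an empty maximum is $0$.

**Lemma 10.** *The following hold, with an absolute constant $L\ge1$.*

1. *If $1\le t\le n$ and no index $j\ge t$ is active at $p$, then $w^{[n]}(p)=w^{[t]}(p)$, where $w^{[t]}$ is built from $S_0,\dots,S_t$.*
2. *Suppose $|S_j\cap S_k|\le\theta m$ for all $j\ne k$. Then $w^{[n]}/L\in\mathcal W$, and $g_{w^{[n]}}(p)\ge\theta^3\beta/6$ whenever $n$ is not active at $p$.*

(Proof in Appendix A.7.)

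*Proof of Theorem 7, part 2.* Put $\varepsilon_0=\theta^3/(24L)$ and $r=\lfloor(\varepsilon_0/\varepsilon)^2\rfloor$. Fix a deterministic forecaster and a horizon $T\le Q^{\theta m/5}$. Draw $S_0,\dots,S_T$ independently and uniformly. Let $y_t$ be the first vertex maximizing $\langle w^{[t]}(p_t),y\rangle$. Then $p_t$ depends only on $S_0,\dots,S_{t-1}$.

Fix $j\ge t$ and condition on $p_t$. The variable $m\,a_j(p_t)$ is a sum of $m$ independent variables in $[0,1]$, with total mean at most $m/Q$. By the Chernoff bound, $j$ is active at $p_t$ with probability at most $(4e/Q)^{m/4}$. Two given codewords share more than $\theta m$ symbols with probability at most $2^mQ^{-\theta m}$. For large $K$, all these events together have probability at most

$$T^2\big[(4e/Q)^{m/4}+2^mQ^{-\theta m}\big]\le2T^2Q^{-\theta m/2}<1.$$

Fix codewords for which none of them occurs. By Lemma 10, $w^{[T]}(p_t)=w^{[t]}(p_t)$ in every round, and

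$$\langle w^{[T]}(p_t),y_t-p_t\rangle=g_{w^{[T]}}(p_t)\ge\theta^3\beta/6.$$

The test $w^{[T]}/L$ gives $\mathrm{smCE}\ge\varepsilon_0/\sqrt r\ge\varepsilon$. Finally, $Q^{\theta m/5}\ge\exp(c\,\varepsilon^{-2}\log^2K)$ for a small absolute $c$. ∎

## 5 Kernel-Smoothed ECE

We extend the SmoothECE of Błasiok and Nakkiran (2023) to $K$ classes, using the ordinary Gaussian kernel:

$$\mathrm{smECE}_\sigma:=\frac1T\int_{\mathbb R^d}\Big|\sum_t\phi_\sigma(x-p_t)(y_t-p_t)\Big|\,dx=\sup_{|W|\le1}\frac1T\sum_t\langle P_\sigma W(p_t),y_t-p_t\rangle .$$

This is non-increasing in $\sigma$, because $P_{\sigma'}=P_\sigma P_{\sqrt{\sigma'^2-\sigma^2}}$ for $\sigma'\ge\sigma$. Define $\mathrm{smECE}:=\inf_{\sigma>0}\max(\sigma,\mathrm{smECE}_\sigma)$, the value at which bandwidth and error coincide.

**Theorem 11.** *For every fixed $K\ge3$, the minimax $\mathrm{smECE}$ of deterministic forecasters is $\Theta(T^{-1/(K+1)})$.*

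*Proof.* For the upper bound, take $\sigma=T^{-1/(d+2)}$. Apply Lemma 2 in $L^2(\mathbb R^d)$ with $\Phi(p)(x)=(1+|x|)^d\phi_\sigma(x-p)$, which satisfies $\|\Phi(p)\|^2\lesssim\sigma^{-d}$. Since $(1+|x|)^{-d}\in L^2$, Cauchy–Schwarz gives $\mathrm{smECE}_\sigma\lesssim(T\sigma^d)^{-1/2}=\sigma$.

For the lower bound, apply Proposition 5 with $N=\lceil T^{d/(d+2)}\rceil$ and $\sigma_0=cN^{-1/d}$. Both $\sigma_0$ and $\mathrm{smECE}_{\sigma_0}$ are then $\gtrsim T^{-1/(d+2)}$. By monotonicity, $\mathrm{smECE}\ge\min(\sigma_0,\mathrm{smECE}_{\sigma_0})$. ∎

## 6 Conclusion

Deterministic smooth calibration takes $\Theta(\varepsilon^{-(K-1)})$ rounds for fixed $K\ge4$, and $K^{\Theta(\log K/\varepsilon^2)}$ rounds when $K$ is large. Both results separate deterministic from randomized forecasting, in contrast with the binary case. We have not resolved the logarithmic factor for $K=3$, or the transition between the two regimes when $K$ grows and $\varepsilon<K^{-1/8}$.

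## A Appendix

### A.1 Proofs of Claim 1 and Lemma 2

For $w\in\mathcal W$, the function $(p,y)\mapsto\langle w(p),y-p\rangle$ is 3-Lipschitz. It has mean zero under every perfectly calibrated distribution. Hence $\mathrm{smCE}\le3\,\mathrm{dCE}$.

Conversely, replacing each label by a draw from its forecast gives a perfectly calibrated distribution. By Kantorovich–Rubinstein duality, the distance to it is the supremum of $\frac1T\sum_t\langle H(p_t,\cdot),y_t-p_t\rangle$ over 1-Lipschitz $H$. The space has diameter 3, so after adding a constant to $H$ we have $\frac23H\in\mathcal W$. This proves Claim 1.

For Lemma 2, Brouwer's theorem gives a fixed point of $p\mapsto\mathrm{Proj}_\Delta(p+w(p))$. At this point $\langle w(p),q-p\rangle\le0$ for all $q\in\Delta$, so it is an equilibrium.

Let $M_t=\sum_{s\le t}\Phi(p_s)\otimes(y_s-p_s)$, viewed as a $K$-tuple of Hilbert space vectors. In round $t$, predict an equilibrium of $w_i(p)=\langle M_{t-1,i},\Phi(p)\rangle$. Then

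$$\|M_t\|^2-\|M_{t-1}\|^2=2\langle w(p_t),y_t-p_t\rangle+\|\Phi(p_t)\|^2|y_t-p_t|^2\le2\|\Phi(p_t)\|^2 .$$

Summing over $t$ finishes the proof. ∎

### A.2 Proof of the upper bound in Theorem 3

Take $\sigma=T^{-1/d}$. Apply Lemma 2 to

$$\Phi(p)=\Big((1+|k|^2)^{-1/2}e^{-\sigma^2|k|^2/2}e^{\mathrm i\langle k,p\rangle}\Big)_{k\in\mathbb Z^d},$$

viewing complex $\ell^2$ as a real Hilbert space. Comparison with an integral gives $\|\Phi\|^2\lesssim\sigma^{2-d}$ for $d\ge3$, and $\|\Phi\|^2\lesssim\log(2/\sigma)$ for $d=2$.

Given $w\in\mathcal W$, extend each coordinate to a Lipschitz function supported in $(-\pi,\pi)^d$, and periodize. The extension can be chosen with supremum and Lipschitz constant $\lesssim1$. Therefore $\|w_i-P_\sigma w_i\|_\infty\lesssim\sigma$. By Parseval's identity, $\sum_k(1+|k|^2)|\hat w_i(k)|^2\lesssim1$.

It follows that $P_\sigma w_i(p)=\langle u_i,\Phi(p)\rangle$ for some $u_i$ with $\|u_i\|\lesssim1$. Cauchy–Schwarz gives $\mathrm{smCE}\lesssim\sigma+\|\Phi\|/\sqrt T$, which is the claimed bound. ∎

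### A.3 Proof of Lemma 4

Write $[s]=\max(-1,\min(1,s))$, applied coordinatewise to vectors. Let $\eta(s)=\min(1,(2-s)_+)$ and $M=20N$.

**Step 1: Moving a zero in the plane.** Identify $(x_1,x_2)$ with $\zeta=x_1+\mathrm ix_2$, and set

$$U_0(\zeta)=[x_1]+\mathrm i\,\eta(x_1)[x_2].$$

Then $U_0(\zeta)=\zeta$ on $[-1,1]^2$, and $1\le|U_0|\le\sqrt2$ elsewhere. Define

$$z_0=0,\qquad z_k=k+\frac{z_{k-1}-k}{1+\mathrm i\xi_k}\quad(1\le k\le M).$$

Since $4/\sqrt2\le3$, induction gives $|z_{k-1}-k|\le4$ and $|z_k-k|\le3$. Put

$$\chi_k(\zeta)=\min\big(1,(7-|\zeta-k|)_+\big),\qquad n_k(\zeta)=(\zeta-z_{k-1})+\mathrm i\xi_k\chi_k(\zeta)(\zeta-k).$$

On the disc $|\zeta-k|\le6$, we have $n_k=(1+\mathrm i\xi_k)(\zeta-z_k)$. Hence $\nu_k:=n_k/(\zeta-z_k)$ extends across $z_k$, and equals $1+\mathrm i\xi_k$ on this disc.

Now let $s=|\zeta-k|\ge5$. From $n_k=(1+\mathrm i\xi_k\chi_k)(\zeta-k)-(z_{k-1}-k)$, we get

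$$s-4\le|n_k|\le\sqrt2s+4,\qquad s-3\le|\zeta-z_k|\le s+3.$$

Also, $n_k$ has an absolute Lipschitz constant. So on the whole plane $\frac18\le|\nu_k|\le6$ and $\mathrm{Lip}(\nu_k)\lesssim1$.

Let $\nu_0=U_0/\zeta$, with $\nu_0(0)=1$, and define

$$U_k=\nu_0\nu_1\cdots\nu_k\cdot(\zeta-z_k).$$

Since $U_k=\nu_0\cdots\nu_{k-1}n_k$, we have

$$U_k-U_{k-1}=\mathrm i\,\xi_k\,\chi_k(\zeta)\,(\zeta-k)\,\nu_0\cdots\nu_{k-1}.\tag{1}$$

Thus $U_k(\zeta)$ is a martingale for each $\zeta$. Step $k$ changes the field only within distance 7 of $k$.

We claim that, for all signs and all $k\ge1$,

$$|U_k|\lesssim1,\qquad\mathrm{Lip}(U_k)\lesssim1,\qquad|U_k(\zeta)|\gtrsim1\ \text{ if }|\zeta-k|\ge4.\tag{2}$$

Fix $\zeta_0$, and let $D$ be the unit disc around it. The set $I=\{l\in\{1,\dots,k\}:|\zeta_0-l|<8\}$ is an interval of at most 16 integers. Only these steps can change the field on $D$.

If $I$ is empty, then $U_k=U_0$ on $D$ and $|\zeta_0|\ge7$, so (2) holds at $\zeta_0$. Otherwise write $I=\{a,\dots,b\}$. On $D$,

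$$U_k=\frac{U_0}{\zeta-z_{a-1}}\cdot\nu_a\cdots\nu_b\cdot(\zeta-z_b).$$

We check the three factors.

- If $a=1$, the first factor is $\nu_0$, and $D\subset\{|\zeta|\le10\}$. If $a>1$, then $8\le|\zeta_0-(a-1)|<9$, and $|\zeta_0|\ge8$ by convexity of $l\mapsto|\zeta_0-l|$. So $|U_0|\ge1$ and $4\le|\zeta-z_{a-1}|\le13$ on $D$. In both cases, the first factor has modulus $\asymp1$ and Lipschitz constant $\lesssim1$ on $D$.
- The middle product has at most 16 terms, so it has the same two properties.
- The last factor has modulus at most 12 on $D$. If $b<k$, then $|\zeta_0-(b+1)|\ge8$, so $|\zeta_0-z_b|\ge4$. If $b=k$ and $|\zeta_0-k|\ge4$, then $|\zeta_0-z_b|\ge1$.

A uniform local Lipschitz bound on a convex set is a global one, so (2) follows.

**Step 2: A straight tube in $\mathbb R^d$.** Write $x=(\zeta,u)$ with $u\in\mathbb R^{d-2}$. When $d=2$, $u$ is absent and $\|u\|_\infty=0$. Define the background field

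$$B(x)=\big(U_0(\zeta),\ \eta(x_1)[u]\big).$$

It satisfies $|B|\ge1$ outside $[-1,1]^d$ and $\langle B(x),x\rangle\ge0$ everywhere. It is constant on $\{x_1\ge2\}$. Let

$$R=(-10,M+10)\times(-10,10)^{d-1},\qquad R'=[-8,M+8]\times[-8,8]^{d-1},$$

and let $\omega(x)=(1-\mathrm{dist}(x,R'))_+$. Set

$$F_k(x)=\Big(U_0(\zeta)+\eta(\|u\|_\infty)\big(U_k(\zeta)-U_0(\zeta)\big),\ \ \max\{\eta(x_1),\omega(x)\}\,[u]\Big).$$

By (1) and (2), the $F_k$ form a martingale of uniformly bounded, uniformly Lipschitz fields. Each $F_k-B$ has compact support in $R$.

Moreover, $|F_k|\gtrsim1$ outside $Y_k:=\{|\zeta-k|\le4,\ \|u\|_\infty\le1\}$. There are three cases.

- If $\|u\|_\infty\le1$, the planar part is $U_k(\zeta)$, and (2) applies.
- If $\|u\|_\infty>1$, and either $x\in R'$ or $x_1\le1$, the second part has norm at least 1.
- Otherwise $x\notin R'$ and $x_1>1$. The planar part is then $U_0(\zeta)$, whose real part is 1.

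**Step 3: Folding the tube.** Let $n=\lceil N^{1/d}\rceil$. We first describe how to fold a planar strip $(-10,H)\times(-10,10)$.

Take $n$ horizontal segments at heights $0,40,\dots,40(n-1)$. The first spans $[-10,40+H/n]$, and the others span $[40,40+H/n]$. Join them alternately on the right and left by semicircles of radius 20. Parametrize the resulting curve $\Gamma$ by arclength, starting with $\Gamma(s)=(s,0)$.

The map $(s,t)\mapsto\Gamma(s)+t\,\Gamma'(s)^\perp$ is a homeomorphism from the strip onto an open subset of $(-10,70+H/n)\times(-10,40n)$. On each piece, its derivative has singular values in $[\frac12,\frac32]$, so its inverse is locally 2-Lipschitz. It fixes the points with $s\le2$, and sends all other points into $\{x_1>2\}$.

Fold $R$ successively in the coordinate pairs $(x_1,x_2),(x_1,x_3),\dots,(x_1,x_d)$. Each fold replaces the bound $H$ on the first coordinate by $70+H/n$. Since $M\lesssim n^d$, the composition $\Psi$ has image in a centered ball of radius $\lesssim N^{1/d}$. Its inverse is locally $2^{d-1}$-Lipschitz, and $B\circ\Psi=B$ on $R$.

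Define $\tilde F_k=B+(F_k-B)\circ\Psi^{-1}$, extending the second term by zero outside $\Psi(R)$. That term has compact support in the open set $\Psi(R)$. So $\tilde F_k$ is locally, and hence globally, Lipschitz with constant $\lesssim1$.

On $R$ we have $\tilde F_k\circ\Psi=F_k$. Outside $\Psi(R)\supset[-1,1]^d$ we have $\tilde F_k=B$. Therefore $|\tilde F_k|\gtrsim1$ outside $\Psi(Y_k)$.

**Step 4: Placing the tube in the simplex.** Choose $\Lambda\asymp N^{1/d}$ with $\Psi(R)\subset\{|x|\le\Lambda r_0\}$. Put $\psi(p)=\eta(|p|/r_0)$, and define

$$W_j(p)=-\psi(p)\tilde F_{20j}(\Lambda p)-(1-\psi(p))\frac p{\max(1,|p|)},\qquad Z_j=\Lambda^{-1}\Psi(Y_{20j}).$$

Let $b_j(p)=\big(1-\mathrm{dist}(\Psi^{-1}(\Lambda p),Y_{20j})\big)_+$, extended by zero. The closed unit neighborhoods of the sets $Y_{20j}$ are disjoint and lie in $R$, which gives property 1. Properties 2 and 4 follow from (2) and (1), since Steps 2–4 apply nonrandom affine operations to $U_{20j}$.

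It remains to prove property 3. Take $p\in\Delta\setminus Z_j$. If $|p|\le r_0$, Step 3 gives $|W_j(p)|\gtrsim1$. If $r_0<|p|\le2r_0$, then $\tilde F_{20j}(\Lambda p)=B(\Lambda p)$, and $\langle B(\Lambda p),p\rangle\ge0$ gives

$$|W_j(p)|^2\ge\psi(p)^2+(1-\psi(p))^2r_0^2\gtrsim1.$$

In both cases $\Delta$ contains the ball of radius $r_0$ around $p$, so $g_{W_j}(p)\ge r_0|W_j(p)|\gtrsim1$. Finally, if $|p|>2r_0$, then $W_j(p)=-p$. Taking $q=0$ in the definition of gain gives $g_{W_j}(p)\ge4r_0^2$. ∎

### A.4 Proof of Proposition 5

Write $\mu(W)=\sum_t\langle P_\sigma W(p_t),y_t-p_t\rangle$. Split the rounds into $N$ consecutive phases, each of length at most $2T/N$. In phase $j$, the adversary acts as follows.

- If $p_t\in Z_j$, it draws $y_t$ from $p_t$, using fresh randomness. Call this an *inside* round.
- Otherwise, it plays the first vertex maximizing $\langle W_j(p_t),y\rangle$. Call this an *outside* round.

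Let $O$ be the number of outside rounds.

Smoothing changes a function by at most $\sigma\sqrt d$ times its Lipschitz constant. So for small $c$, Lemma 4 gives $P_\sigma b_j\ge\frac12$ on $Z_j$. It also gives $\langle P_\sigma W_j(p_t),y_t-p_t\rangle\gtrsim1$ in each outside round of phase $j$.

**Outside rounds.** In phase $j$, the pair $(p_t,y_t)$ is determined by $\xi_1,\dots,\xi_{20j}$ and the sampling randomness. These are independent of the later signs. By property 4,

$$\mathbb E\langle P_\sigma W_N(p_t),y_t-p_t\rangle=\mathbb E\langle P_\sigma W_j(p_t),y_t-p_t\rangle .$$

Inside rounds contribute zero in expectation, so

$$\mathbb E\,\mu(W_N)\gtrsim\mathbb E\,O.\tag{3}$$

**Inside rounds.** Let $\mathbf e=(e_1-e_2)/\sqrt2$. If $|p|\le r_0$, every class has probability at least $2/(3K)$. So $\langle\mathbf e,y\rangle$ has variance $\gtrsim1$ when $y$ is drawn from $p$. Define

$$X_j=\sum_{t\text{ inside}}P_\sigma b_j(p_t)\,\langle\mathbf e,y_t-p_t\rangle .$$

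This is the final value of a martingale with bounded increments. Let $X_j'$ be its increment over phase $j$, and let $I_j$ be the number of inside rounds in that phase. The absolute value of a martingale is a submartingale, so $\mathbb E|X_j'|\le2\,\mathbb E|X_j|$.

We have $\mathbb EX_j'^2\gtrsim\mathbb EI_j$. Azuma's inequality gives $\mathbb EX_j'^4\lesssim(T/N)^2$. By Hölder's inequality,

$$\mathbb E|X_j'|\ge\frac{(\mathbb EX_j'^2)^{3/2}}{(\mathbb EX_j'^4)^{1/2}}\gtrsim\frac NT(\mathbb EI_j)^{3/2}.$$

If $\mathbb EO\le T/2$, then $\sum_j\mathbb EI_j\ge T/2$. Convexity then gives $\sum_j\mathbb E|X_j|\ge c_1\sqrt{NT}$ for some $c_1=c_1(K)\in(0,1]$.

Let $W'=\sum_j\mathrm{sign}(X_j)\,b_j\,\mathbf e$. The supports are disjoint, so $|W'|\le1$ and $\mathrm{Lip}(W')\lesssim N^{1/d}$. Also,

$$\mu(W')\ge\sum_j|X_j|-\sqrt2\,O.\tag{4}$$

**Combining the bounds.** If $\mathbb EO\ge\frac{c_1}2\sqrt{NT}$, then (3) gives $\mathbb E\mu(W_N)\gtrsim\sqrt{NT}$. Otherwise $\mathbb EO\le T/2$, and (4) gives $\mathbb E\mu(W')\gtrsim\sqrt{NT}$. Choose a realization attaining at least the expectation, and divide its field by a constant depending on $K$. ∎

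### A.5 Proof of Proposition 6

Take the standard edgewise subdivision of $\Delta$ into shape-regular simplices of diameter $h\asymp T^{-1/(d+2)}$. Let $\mathcal H$ be the space of continuous piecewise affine functions, with the Sobolev $H^1$ norm. Put $s=2d/(d-2)$. Norm equivalence on one simplex, followed by Sobolev's inequality, gives

$$\|u\|_\infty\lesssim h^{-d/s}\|u\|_{L^s}\lesssim h^{1-d/2}\|u\|_{H^1}\qquad(u\in\mathcal H).$$

So the representer $\Phi(p)$ of evaluation at $p$ has $\|\Phi(p)\|^2\lesssim h^{2-d}$.

Compute $p_t$ using Lemma 2. Announce a random vertex $q_t$ of a simplex containing $p_t$, chosen with mean $p_t$.

For $w\in\mathcal W$, let $\tilde w$ be its piecewise affine interpolant, which has norm $\lesssim1$ in $\mathcal H^K$. Given the past and $y_t$, the mean of $\langle w(q_t),y_t-q_t\rangle$ is

$$\langle\tilde w(p_t),y_t-p_t\rangle+\mathbb E\langle w(q_t)-w(p_t),p_t-q_t\rangle .$$

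By Lemma 2, the first terms sum to $O(\sqrt{Th^{2-d}})$. Each second term is $O(h^2)$.

The deviations from these means sum to $\langle\tilde w,D\rangle$, where $D$ is the sum of the conditionally centered vectors $\Phi(q_t)\otimes(y_t-q_t)$. This martingale does not depend on $w$, and $\mathbb E\|D\|^2\lesssim Th^{2-d}$. Thus

$$\mathbb E\,\mathrm{smCE}\lesssim h^2+\sqrt{h^{2-d}/T}\asymp T^{-2/(d+2)}.\qquad∎$$

### A.6 Proof of Lemma 9

We first choose a vector $s^u\in\{\pm1\}^m$ for each auditor $u$, such that

$$\max_u\langle s^u,z\rangle\ge\beta\|z\|_1\qquad\text{for all }z\in\mathbb R^m.\tag{5}$$

This is a standard property of random sign polytopes (see Litvak et al., 2005). We include a proof.

Fix $z$ with $\|z\|_1=1$, and split it into $\ell$ groups $z^{(1)},\dots,z^{(\ell)}$ of $r$ coordinates. For uniform signs, the Paley–Zygmund inequality and symmetry show that group $k$ contributes at least $\frac12\|z^{(k)}\|_2$ with probability at least $\frac3{32}$. So $\langle s,z\rangle\ge\frac1{2\sqrt r}=2\beta$ with probability at least $16^{-\ell}\ge K^{-1/2}$.

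Draw the $s^u$ independently. All of them fail for this $z$ with probability at most $e^{-\sqrt K/2}$. The unit $\ell_1$ sphere has a $\beta$-net of size at most $(9\sqrt r)^m=e^{o(\sqrt K)}$. A union bound over the net gives (5) for large $K$.

Let $\bar s^u$ be the average coordinate of $s^u$. For an auditor $u$ and a symbol $i$ in block $b$, set

$$A_{ui}=-A_{iu}=s^u_b-\bar s^u-\theta\beta .$$

All other entries are zero. The matrix is skew-symmetric, so $g_{w^0}(p)=\max_i(Ap)_i$.

Let $\tau$ be the total mass of the auditors, and put $z_b=\pi_b-(1-\tau)/m$. Averaging $(Ap)_i$ over one symbol from each block gives $g_{w^0}(p)\ge\theta\beta\tau$. For an auditor, $(Ap)_u=\langle s^u,z\rangle-\theta\beta(1-\tau)$. So (5) gives $g_{w^0}(p)\ge\beta(\|z\|_1-\theta)$.

If $g_{w^0}(p)\le\theta^2\beta$, then $\tau\le\theta$ and $\|z\|_1\le2\theta$. Hence $\sum_b|\pi_b-1/m|\le\|z\|_1+\tau\le3\theta$. ∎

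### A.7 Proof of Lemma 10

**Part 1.** If $\rho\le1/2$, both constructions have $f=\gamma(0)$. Otherwise, a pair attaining $\rho$ contains an active index, so it lies in $\{0,\dots,t\}$. Both constructions then have the same $\rho$ and the same $x\le t-1$. Since $x+\kappa(\rho)\le t$, they have the same $f$, supported on $\{0,\dots,t\}$, and the same $v$.

**Part 2: Lipschitz bound.** Each $a_j$ is 1-Lipschitz in $\ell_1$, and $\rho$ is 2-Lipschitz. The weights $\min(p_i,1/m)$ have total at most 1. They give weight at most $\theta$ to each intersection $S_j\cap S_k$. So for distinct indices,

$$a_j+a_k+a_l\le1+3\theta .$$

Near a point with $\rho<0.9$, the function $f$ is constant. Suppose instead that $a_j+a_{j+1}\ge0.9$ at $p$. Then every other $a_k$ is at most $0.13$. On the $\ell_1$ ball of radius $0.02$ around $p$, only $j$ and $j+1$ can be active, and

$$x=j+\frac{(a_{j+1}-1/4)_+}{(a_j-1/4)_++(a_{j+1}-1/4)_+},$$

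with denominator at least $0.36$.

Thus $f$ is locally Lipschitz from $\ell_1$ to $\ell_\infty$, with an absolute constant. By convexity of $\Delta$ it is globally Lipschitz, and so is $v$. The field $w^0$ is bounded by 3 and is 3-Lipschitz, and $v$ takes values in $[0,1]^K$. This gives the constant $L$.

**Part 2: Gain bound.** Write $w=w^{[n]}$ and $\alpha=\theta^2\beta/2$. Suppose that $n$ is not active at $p$ and that $g_w(p)<\theta\alpha/3=\theta^3\beta/6$. Then $g_{w^0}(p)\le g_w(p)+\alpha\le\theta^2\beta$. By Lemma 9, $\sum_b|\pi_b-1/m|\le3\theta$.

Let $J$ be the support of $f(p)$, so $|J|\le3$. Put $U=\bigcup_{j\in J}S_j$. Symbols outside $U$ have $v_i=0$. Every block contains a symbol with $v_i\ge1/3$, and $w^0$ is constant within blocks. Since

$$g_w(p)=\sum_ip_i\Big(\max_kw_k(p)-w_i(p)\Big),$$

the symbols outside $U$ have total mass at most $3g_w(p)/\alpha\le\theta$.

This has two consequences. First,

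$$\sum_{j\in J}a_j\ge\sum_b\min\big(p(U\cap\text{block }b),1/m\big)\ge1-3\theta-\theta=0.96.\tag{6}$$

Second, for $k\notin J$ we have $a_k\le|S_k\cap U|/m+\theta\le4\theta$. So every active index belongs to $J$. There are now two cases.

- *$J$ is contained in two consecutive indices.* By (6), $\rho\ge0.96$, so $f=\gamma(x+1)$. Since $n$ is not active, $x\le n-1$, and all elements of $J$ exceed $x$. But $x$ is a convex combination of active indices, so some active index is at most $x$. This is a contradiction.
- *$J$ is not contained in two consecutive indices.* Then $0<\lambda(\rho)<1$, $\kappa(\rho)=-1$ and $x>0$. All elements of $J$ are smaller than $x$. But some active index is at least $x$, again a contradiction.

Hence $g_w(p)\ge\theta^3\beta/6$. ∎
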